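# Is It Enough to Randomize One Assignment? The Limits of Minimax Optimality under Permutation Invariance

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper measures how much is lost by applying a random permutation to one fixed treatment assignment, when the outcome model is invariant under a transitive group. The benchmark is the minimax mean squared error for the average treatment effect over all non-adaptive designs and linear estimators. If treatment effects are homogeneous, one assignment always comes within a factor of 3 of the benchmark. For abelian groups the factor is 2, which is sharp. If effects are heterogeneous, then for every transitive abelian group on $n$ units the largest possible loss from using $k$ assignments is a factor of exact order $\max\{1,n/k\}$. In particular, there is a model invariant under cyclic shifts whose minimax risk is $O(1/n)$, but in which every fixed schedule with a random start has maximum risk bounded away from zero, whatever estimator is used.

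KEYWORDS: Experimental design, minimax risk, permutation groups, treatment effect heterogeneity

JEL classification codes: C13, C90

## 1 Introduction

A common way to run an experiment is to write down one assignment and permute it at random, using the permutations under which the model for the outcomes is invariant. Bai (2023) gives this practice a minimax foundation that allows heterogeneous treatment effects. For an arbitrary group, his Theorem 3.1 shows that the permutation should be uniform, but leaves open the distribution of the assignment being permuted. In his two applications, complete invariance and a block model, a fixed assignment is used, and his Remark 3.1 observes that this is often optimal. I ask how far that conclusion extends. I consider transitive groups, so that randomization already gives every unit the same probability of treatment.

I first show that the conclusion extends up to a small constant when effects are homogeneous. For every transitive group and every invariant class, one assignment with suitable weights has at most three times the minimax linear risk. For a family of groups that includes the abelian ones, the best constant is 2.

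The main result is that heterogeneous effects destroy this guarantee. For every sufficiently large transitive abelian group on $n$ units, I construct an invariant class with minimax risk $O(1/n)$ in which every design generated by $k$ assignments has maximum risk at least a constant times $1/k$. This holds for all estimators, linear or not, and a general upper bound shows that the order is exact. The classes are specially constructed and have unbounded nuisance parameters. A separate example with bounded conditional means still loses a factor of order $\sqrt n$ among linear estimators.

Wu (1981), Li (1983) and Hooper (1989) establish minimax properties of randomized fixed designs under homogeneous effects. Kallus (2018, 2021) shows that using one partition and randomizing only the treatment labels can lose a factor of $n-1$. In his example, permuting the partition by the symmetries of the model removes the whole loss. Here the loss remains after that has been done and the estimator has been optimized. For bounded outcomes, Hull (2026) and Sudijono, Dobriban and Tchetgen Tchetgen (2026) find that standard completely randomized experiments are not exactly minimax, but the ratio of risks tends to one. Hu (2026) notes that an alternating switchback design can be inconsistent because its spectrum has atoms. My lower bound exploits the same weakness. The difficulty is to build a model in which every usable assignment has it while a mixture of them does not.

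Section 2 sets up the problem and gives the upper bounds. Section 3 gives the lower bounds, and Section 4 concludes. Proofs are in the appendices.

## 2 Upper Bounds for Fixed Assignments

There are $n\ge2$ units, and everything is conditional on their covariates. Potential outcomes are

$$Y_i(a)=\mu_a+U_i(a),\qquad a\in\{0,1\},$$

where $\mu\in\mathbb R^2$ is unrestricted. The target is $\tau=\mu_1-\mu_0$, under squared loss. The vector $U=(U(0),U(1))\in\mathbb R^{2n}$ has finite second moments, and its law belongs to a class $\mathcal P$. Let $H$ be a group of permutations of the units. Its elements act as matrices on $\mathbb R^n$, and on both halves of $\mathbb R^{2n}$ at once.

**Assumption 2.1.** $H$ is transitive, and if the law of $U$ is in $\mathcal P$, then so is the law of $\pi U$ for each $\pi\in H$.

I identify an assignment with its set $S$ of control units, and write $1_S$ for its indicator. Products of vectors are taken entrywise. A *plan* is a pair $(S,\beta)$ with $\beta\in\mathbb R^n$ and

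$$\sum_{i\notin S}\beta_i=1,\qquad \sum_{i\in S}\beta_i=-1. \tag{1}$$

A *scheme* draws a plan from a distribution $\nu$ and an independent uniform $\pi\in H$, both independently of $U$. It assigns $\pi S$ to control and reports $(\pi\beta)'Y$, where $Y$ is the vector of observed outcomes.

Let $R$ be the infimum of the maximum risk over all schemes. By Theorem 3.1 of Bai (2023), neither (1) nor the uniform permutation is a restriction. Thus $R$ is the minimax risk over all non-adaptive designs and linear estimators. Let $R_k$ be the same infimum when $\nu$ is supported on at most $k$ plans. The loss from randomizing one fixed assignment is $R_1/R$.

Call $H$ *multiplicity-free* if $\mathbb R^n$ is a sum of pairwise non-isomorphic irreducible $H$-invariant subspaces.

**Theorem 2.1.** *Suppose Assumption 2.1 holds and effects are homogeneous, meaning that $U(0)=U(1)$ under every law in $\mathcal P$. Then $R_1\le3R$. If $H$ is multiplicity-free, then $R_1\le2R$. The constant 2 is attained by a class with $H$ abelian.*

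Under heterogeneous effects, two features of the group enter the bounds. The first is the number $\ell$ of irreducible summands of $\mathbf 1^\perp\subset\mathbb R^n$, counted with multiplicity. The second is $N=|\Gamma|$, where $\Gamma$ is the set of common eigenvectors $\chi\in\mathbb C^n$ of $H$, scaled so that $\chi(1)=1$. I call these vectors characters. By transitivity, their entries have modulus one and they form a group under multiplication. Distinct characters have distinct eigenvalue homomorphisms on $H$, so they are orthonormal for

$$\langle f,g\rangle=\frac1n\sum_i f_i\bar g_i .$$

I write $\|f\|$ for the corresponding norm, $|f|$ for the Euclidean norm, $|f|_1=\sum_i|f_i|$, and $\hat f(\chi)=\langle f,\chi\rangle$.

**Example 2.1 (Abelian groups).** A transitive abelian group is multiplicity-free, with $N=n$ and $\ell\le n-1$. For cyclic shifts of $n$ periods, a scheme with one plan is a fixed schedule with a random start. ■

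**Example 2.2 (Panels).** Let the units be pairs of one of $m\ge3$ subjects and one of $T$ periods. Let $H$ permute subjects freely and shift periods cyclically. Then $H$ is multiplicity-free, $N=T$ and $\ell\le T+1$. ■

**Theorem 2.2.** *Under Assumption 2.1, $R_1\le2\ell R$, and for every $k\ge1$,*

$$R_k\le\Big(1+\sqrt{2\ell/k}\Big)^2R .$$

**Remark 2.1.** Under complete invariance $\ell=1$, so $R_1\le 2R$ for every invariant class. A large loss therefore cannot be seen in that setting. ■

## 3 Lower Bounds for Fixed Assignments

Fix $s\in\{1,\dots,n-1\}$ and $\sigma\ge0$, and let $\rho=s/(n-s)$. Let $M$ be a real matrix that commutes with $H$ and satisfies $M\mathbf 1=M'\mathbf 1=0$ and $\|M\|_{\rm op}<1$. Define $\mathcal P(s,M,\sigma)$ as the set of laws of

$$U(1)=u+\epsilon,\qquad U(0)=-\rho(I+M')u+v+\epsilon,\qquad \epsilon\sim \mathcal N(0,\sigma^2I). \tag{2}$$

Here $u$ ranges over $\mathbf 1^\perp$, and $v$ ranges over the real vectors in the span of $\Gamma\setminus\{\mathbf 1\}$ with $\|v\|\le1$.

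This class is $H$-invariant, the units are independent, and $\tau$ is the average of the $n$ individual effects. For abelian $H$, $s=n/2$ and $M=0$, the class bounds the dispersion of the means of $Y_i(0)+Y_i(1)$ and leaves the individual effects unrestricted. The matrices $M$ used below can be taken arbitrarily close to zero.

A *design on $k$ orbits* is any distribution of $S$, drawn independently of $U$, that is supported on $\{\pi S_j:\pi\in H,\ j\le k\}$ for some $S_1,\dots,S_k$. It need not be uniform on each orbit. An estimator may be any function of $S$, $Y$ and the designer's auxiliary randomness.

**Theorem 3.1.** *There are absolute constants $c,C,N_0>0$ with the following property. For every transitive $H$ with $N\ge N_0$, there is an $M$ such that, in the class $\mathcal P(\lfloor n/2\rfloor,M,1)$:*

*(a) $R\le C/N$;*

*(b) for every $k$, every design on $k$ orbits has maximum risk at least $c/k$ with every estimator.*

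Since $R_k\ge R$, Theorems 2.2 and 3.1 determine the order of the loss in both examples.

**Corollary 3.1.** *Up to absolute constant factors, the supremum of $R_k/R$ over invariant classes with $0<R<\infty$ equals $\max\{1,n/k\}$ for every transitive abelian group, and $\max\{1,T/k\}$ in Example 2.2.*

**Remark 3.1.** Under homogeneous effects, the designer can choose weights with a favorable spectrum and then treat the units whose weights are positive. Under heterogeneous effects, the positive and negative weights multiply different potential outcomes, and this freedom disappears. In (2), an assignment admits at most one vector of weights with finite maximum risk, and it admits one only if it solves a certain scalar equation. The proof chooses $M$ so that every solution has a large Fourier coefficient, while many solutions have their large coefficients at different characters. ■

The constants in the proof of Theorem 3.1 are poor. For one family of groups there is an explicit class in which every $R_k$ can be computed. Let $\mathbb F_3^d$ act on itself by translation, so that $n=3^d$ and $\ell=(n-1)/2$. List the nonzero vectors as $\pm z_1,\dots,\pm z_\ell$, and set

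$$M_{x,x}=0,\qquad M_{x,\,x\pm z_j}=\pm 2^{-j}/n. \tag{3}$$

**Theorem 3.2.** *For $M$ in (3), the class $\mathcal P(n/3,M,0)$ has $R=2/(n-1)$ and $R_k=1/k$ for $1\le k\le(n-1)/2$. No design on $k$ orbits has maximum risk below $1/k$ with any estimator.*

Thus $R_1/R=\ell$, which is within a factor of two of the bound in Theorem 2.2.

In (2) the vector $u$ is unbounded, as are the block effects in Bai's block model. The last example has bounded means and needs no tuning of a matrix. Let $\mathbb F$ be the field with $2^d$ elements, and let $\mathbb F^2$ act on itself by translation, so that $n=4^d$. Identify $\Gamma$ with $\mathbb F^2$, and let $P_\Lambda$ be the projection on the span of $\Lambda=\{(a,a^3):a\ne0\}$. Consider

$$U(1)=u+w+\epsilon,\qquad U(0)=u-w+\epsilon,\qquad\epsilon\sim\mathcal N(0,I), \tag{4}$$

where $u,w\in\mathbf 1^\perp$, $\|P_\Lambda u\|\le1$, $\|u-P_\Lambda u\|\le B$ and $\|w\|\le B$.

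**Theorem 3.3.** *If $B\ge4n$, the class (4) has $R_1\ge1$. A balanced design with the difference-in-means estimator has maximum risk at most $4/(\sqrt n-1)+4/n$.*

## 4 Conclusion

Under a transitive group and homogeneous effects, permuting one assignment attains the minimax linear risk up to a factor of 3. Under heterogeneous effects, invariance alone gives no constant-factor guarantee: for abelian groups, order $n$ assignments may be needed, and that many always suffice.

I have not determined whether 3 can be lowered to 2 for all transitive groups. The order of the loss when $N$ is much smaller than $\ell$ also remains open, as does its sharp dependence on a bound for the conditional means.

## Appendix A Proofs of Main Results

For a real vector $z$, define $G(z)=|H|^{-1}\sum_{\pi\in H}\pi zz'\pi'$. This matrix commutes with $H$. For a plan, let $b=(\beta1_S,\beta1_{S^c})\in\mathbb R^{2n}$. By (1), the estimation error is $(\pi b)'U$, so a scheme has maximum risk

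$$\sup_{P\in\mathcal P}\operatorname{tr}\big(E_\nu[G(b)]\,E_P[UU']\big). \tag{5}$$

This is monotone in $E_\nu[G(b)]$ for the semidefinite order $\preceq$. Conditioning $\nu$ on $|\beta|\le L$ multiplies the risk by at most $1/\nu(|\beta|\le L)$. In the upper bounds I may therefore assume that $\beta$ is bounded.

### A.1 Proof of Theorem 2.1

Under homogeneity, (5) holds with $\beta$ and $U(0)$ in place of $b$ and $U$. Fix a scheme and let $\Sigma=E_\nu[G(\beta)]$. Then $\Sigma\mathbf 1=0$, and the diagonal of $\Sigma$ is constant by transitivity. By (1), $|\beta|_1\ge2$. Hence $\operatorname{tr}\Sigma\ge4/n$ and $\Sigma_{ii}\ge4/n^2$.

Take $z$ and $\kappa\in\{2,3\}$ from Lemma B.1, and let $y=\Sigma^{1/2}z$. Since $\Sigma^{1/2}$ commutes with $H$, every realization has $G(y)=\Sigma$ and $\mathbf 1'y=0$. Moreover,

$$E|y|_1\ge\sum_i(\Sigma_{ii}/\kappa)^{1/2}\ge2/\sqrt\kappa .$$

Choose a realization with $|y|_1\ge2/\sqrt\kappa$. Then $S^*=\{i:y_i<0\}$ and $\beta^*=2y/|y|_1$ form a plan with $G(\beta^*)\preceq\kappa\Sigma$. So $R_1\le\kappa R$.

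For sharpness, let $\mathbb F_2^2$ act on itself, with characters $\mathbf 1,\chi_1,\chi_2,\chi_1\chi_2$. Let

$$U(0)=U(1)=v_1\chi_1+v_2\chi_2+v_3\chi_1\chi_2,\qquad v_1^2+v_2^2\le1,\quad v_3\in\mathbb R .$$

Finite risk forces $\beta=(a_1\chi_1+a_2\chi_2)/4$ almost surely, and the maximum risk is then $\max\{Ea_1^2,Ea_2^2\}$. Since $\max\{|a_1|,|a_2|\}=|\beta|_1\ge2$, we have $R_1\ge4$ and $R\ge2$. The plan with $\beta=\chi_1/2$ attains 4. Its equal mixture with $\beta=\chi_2/2$ attains 2. ■

### A.2 Proof of Theorem 2.2

Fix a scheme. Write $b=b_0+\tilde b$, where $b_0=(-\mathbf 1,\mathbf 1)/n$ and $0\ne\tilde b\in\mathbf 1^\perp\oplus\mathbf 1^\perp$. By transitivity, $G(b)=b_0b_0'+G(\tilde b)$. The range $V$ of $\Sigma=E_\nu[G(\tilde b)]$ is invariant, contains $\tilde b$ almost surely, and has $q\le2\ell$ irreducible summands. On $V$, let

$$X=\Sigma^{-1/2}G(\tilde b)\Sigma^{-1/2},\qquad\text{so that}\quad E_\nu X=I .$$

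Let $W$ act on each isotypic component of $V$ as the reciprocal of the dimension of its irreducible summands. For operators $A$ commuting with $H$, define $\operatorname{Tr}A=\operatorname{tr}(WA)$. Since $W$ commutes with all such operators, $\operatorname{Tr}$ is a positive trace on them. It equals 1 at the projection on any irreducible subspace. Hence $\operatorname{Tr}I=q$, and $A\preceq(\operatorname{Tr}A)I$ whenever $A\succeq0$, because the top eigenspace of $A$ is invariant.

Some plan has $\operatorname{Tr}X\le q$, and so $X\preceq qI$. By (5), $R_1\le2\ell R$.

For general $k$, I apply the upper barrier argument of Batson, Spielman and Srivastava (2012) to this trace. See de Carli Silva, Harvey and Sato (2016) for its use with summands of higher rank. Fix $\gamma\in(0,1)$ and let $d=1/(1-\gamma)$. Suppose $A\succ0$ commutes with $H$ and $\operatorname{Tr}A^{-1}\le\gamma$. Put $D=(A+dI)^{-1}$ and

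$$\Delta=\operatorname{Tr}A^{-1}-\operatorname{Tr}D\ge d\operatorname{Tr}D^2 .$$

The mean of $\operatorname{Tr}(DX)+\operatorname{Tr}(D^2X)/\Delta$ is at most $\gamma+1/d=1$. Choose a plan for which this quantity is at most 1. Then $y=\operatorname{Tr}(DX)<1$ and $D^{1/2}XD^{1/2}\preceq yI$. It follows that $A+dI-X\succ0$ and

$$\operatorname{Tr}(A+dI-X)^{-1}\le\operatorname{Tr}D+\frac{\operatorname{Tr}(D^2X)}{1-y}\le\operatorname{Tr}D+\Delta\le\gamma .$$

Start from $A=(q/\gamma)I$ and repeat $k$ times. This gives plans with $X_1+\dots+X_k\preceq(q/\gamma+kd)I$. For $\gamma=\sqrt q/(\sqrt q+\sqrt k)$, the constant is $(\sqrt q+\sqrt k)^2$. Mix these plans equally and apply (5). ■

### A.3 Proof of Theorem 3.1

By Lemma B.2, finite risk requires every assignment in use to solve

$$F_S(M):=\mathbf 1'(I+M_{SS})^{-1}\mathbf 1-s=0, \tag{6}$$

where $M_{SS}$ is the principal submatrix on $S$.

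Let $s=\lfloor n/2\rfloor$, $p=s/n\in[1/3,1/2]$ and $\delta=1/20$. Let $\eta>0$ be a small absolute constant, let $N_0$ be large in terms of $\eta$, and put $K=\lfloor\eta^2N/20\rfloor$. The constants in $O(\eta)$ and $O(1)$ below are absolute and do not depend on $\eta$.

*Step 1: Triples of characters.* I choose $(\chi_{g1},\chi_{g2},\chi_{g3})$ for $g\le K$ so that:

- $\chi_{g1}\chi_{g2}\chi_{g3}=\mathbf 1$;
- the $3K$ sets $\{\chi_{gj},\bar\chi_{gj}\}$ are disjoint and omit $\mathbf 1$;
- $\chi_{g3}\notin\{\chi_{g1}^{\pm2},\chi_{g2}^{\pm2}\}$.

This can be done greedily. At any stage at most $6K+1$ characters are unavailable. At most $3N(6K+1)$ pairs $(\chi,\psi)$ have $\chi$, $\psi$ or $\chi\psi$ unavailable. At most $14N$ pairs have $\psi=\chi^j$ or $\chi=\psi^j$ with $|j|\le3$. Since $18K+17<N$, some pair remains, and $(\chi,\psi,\overline{\chi\psi})$ is the next triple.

Let $\varphi_{gj}=\operatorname{Re}\chi_{gj}/\|\operatorname{Re}\chi_{gj}\|$. These vectors are orthonormal, have mean zero, and have entries bounded by $\sqrt2$ in absolute value. Let $P_{gj}$ be the projection on the span of $\operatorname{Re}\chi_{gj}$ and $\operatorname{Im}\chi_{gj}$. These projections are mutually orthogonal and commute with $H$.

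By the choice of the triples, $\varphi_{g3}$ is orthogonal to $\varphi_{g1}^2$ and $\varphi_{g2}^2$. Expanding the real parts gives $\langle\varphi_{g3},\varphi_{g1}\varphi_{g2}\rangle\ge1/4$. So for one choice of sign, $\psi_g=\varphi_{g1}+\varphi_{g2}\pm\varphi_{g3}$ satisfies

$$|\langle\psi_g,(\varphi_{g1}-\varphi_{g2})^2\rangle|\ge1/2. \tag{7}$$

*Step 2: One assignment for each triple.* I claim there are sets $S_1,\dots,S_K$ of size $s$ whose indicators satisfy

$$f_g=p+\delta\psi_g+e_g,\qquad\sum_{g\le K}|\hat e_g(\chi)|^2\le\eta^2\quad\text{for all }\chi\in\Gamma. \tag{8}$$

Put unit $i$ in the $g$th set with probability $p+\delta\psi_g(i)\in[0,1]$, independently over $i$ and $g$. Let $\xi_g$ be the centered indicator of this set. If $Z$ is the real or imaginary part of $\hat\xi_g(\chi)$, Hoeffding's inequality gives $P(|Z|>z)\le2e^{-2nz^2}$, so $Ee^{nZ^2}\le3$. By Cauchy–Schwarz, $E\exp(n|\hat\xi_g(\chi)|^2/2)\le3$. Markov's inequality and a union bound give a realization with

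$$\sum_g|\hat\xi_g(\chi)|^2\le\frac2n\big(K\log3+\log(2N)\big)\quad\text{for all }\chi\in\Gamma .$$

Add or delete $n|\hat\xi_g(\mathbf 1)|$ units to bring the $g$th set to size $s$. Then $|\hat e_g(\chi)|\le|\hat\xi_g(\chi)|+|\hat\xi_g(\mathbf 1)|$, so the bound is multiplied by at most 4. Since $n\ge N\ge N_0$, (8) follows.

For $j\in\{1,2\}$, define $x_S(g,j)=\|P_{gj}1_S\|^2$. A subscript $h$ will stand for $S_h$. By (8),

$$\sum_{h\le K}\big|x_h(g,j)-\delta^2\,1\{h=g\}\big|=O(\eta)\quad\text{for each }(g,j). \tag{9}$$

In particular, the $K\times K$ matrix $J_{hg}=x_h(g,1)$ is within $O(\eta)$ of $\delta^2I$ in the operator norm induced by $|\cdot|_1$. It is therefore invertible, and its inverse has norm $O(1)$.

*Step 3: Choice of $M$.* Let $P_0$ be the projection on $\mathbf 1^\perp$. For $t\in\mathbb R^{2K+1}$, set

$$M(t)=t_0P_0+\sum_{g\le K}\sum_{j=1}^2t_{gj}P_{gj}.$$

Each $F_S(M(t))$ is real analytic near $t=0$, where its value is $|S|-s$. If $|S|=s$ and $f=1_S$, the Neumann series gives

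$$F_S(M(t))/n=-L_S(t)+Q_S(t)+o(|t|^2),$$

where

$$L_S(t)=\langle f,M(t)f\rangle=t_0p(1-p)+\sum_{g,j}t_{gj}x_S(g,j),\qquad Q_S(t)=\langle f,(M(t)f)^2\rangle .$$

Since $J$ is invertible, $L_1,\dots,L_K$ are linearly independent. By the analytic implicit function theorem, the equations $F_h(M(t))=0$, $h\le K$, define a connected analytic manifold $\mathcal M$ in a small neighborhood of 0. Its tangent space at 0 is $\mathcal T=\bigcap_h\ker L_h$.

An analytic function on $\mathcal M$ vanishes either everywhere or on a null set, and there are finitely many sets $S$. So there are points $t^*\in\mathcal M$, arbitrarily near 0, at which every $S$ that solves (6) also solves it throughout $\mathcal M$. Take $M=M(t^*)$ for such a point. The sets $S_1,\dots,S_K$ are solutions, and every solution has size $s$.

*Step 4: Every solution has a large Fourier coefficient.* The idea of obtaining such a coefficient from a cubic average goes back to Roth (1953). Let $S$ be a solution, let $f=1_S$, and put $\alpha=\max_{\chi\ne\mathbf 1}|\hat f(\chi)|$.

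Since $L_S$ vanishes on $\mathcal T$, we have $L_S=\sum_h\lambda_hL_h$ for some real $\lambda_h$. Comparing coefficients gives

$$\sum_h\lambda_h=1,\qquad x_S=\sum_h\lambda_hx_h. \tag{10}$$

The function $F_S-\sum_h\lambda_hF_h$ vanishes on $\mathcal M$ and has zero gradient at 0. Its quadratic part therefore vanishes on $\mathcal T$, so $Q_S=\sum_h\lambda_hQ_h$ there. When $t_0=0$,

$$Q_S(t)=p\sum_{g,j}t_{gj}^2x_S(g,j)+C_S(t),\qquad C_S(t):=\langle f-p,(M(t)f)^2\rangle .$$

Together with (10), this yields

$$C_S(t)=\sum_h\lambda_hC_h(t)\quad\text{for }t\in\mathcal T\text{ with }t_0=0. \tag{11}$$

Choose $g$ to maximize $|\lambda_g|$, and let $\lambda=|\lambda_g|>0$. Let $t^\circ$ have entries $1$ at $(g,1)$, $-1$ at $(g,2)$, and zero elsewhere. By (9), $\sum_h|L_h(t^\circ)|=O(\eta)$. Using $J^{-1}$, find $r$ supported on the coordinates $(\cdot,1)$ such that $|r|_1=O(\eta)$ and $t=t^\circ+r\in\mathcal T$. I evaluate (11) at this $t$.

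First, (9) gives

$$\sum_{h\ne g}|C_h(t)|\le\sum_{h\ne g}\|M(t)f_h\|^2=\sum_{g',j}t_{g'j}^2\sum_{h\ne g}x_h(g',j)=O(\eta).$$

Indeed, the inner sum is $O(\eta)$ when $g'=g$. Otherwise it is $O(1)$, and those coordinates of $t$ come from $r$.

Next, for $y$ in the span of $\Gamma$, let $\|y\|_A=\sum_\chi|\hat y(\chi)|$. This norm is submultiplicative, and for every vector $z$,

$$\|P_{g'j}z\|_A\le\sqrt2\,\|P_{g'j}z\|,\qquad|\langle z,y\rangle|\le\|y\|_A\max_\chi|\hat z(\chi)|. \tag{12}$$

By (8) and (12), $M(t)f_g$ is within $O(\eta)$ of $\delta(\varphi_{g1}-\varphi_{g2})$ in this norm, and the same holds for their squares. Using (8) and (12) again,

$$C_g(t)=\delta^3\langle\psi_g,(\varphi_{g1}-\varphi_{g2})^2\rangle+O(\eta).$$

For small $\eta$, (7) and (11) now imply

$$|C_S(t)|\ge\lambda\big(\delta^3/2-O(\eta)\big)\ge\lambda\delta^3/4 .$$

On the other hand, (9) and (10) give $x_S(g',j)\le2\delta^2\lambda$ for all $(g',j)$. Since $|t|_1\le3$, (12) gives $\|M(t)f\|_A\le6\delta\sqrt\lambda$. As $f-p$ has mean zero,

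$$|C_S(t)|\le36\,\delta^2\lambda\,\alpha .$$

The factor $\lambda$ cancels, and $\alpha\ge\delta/144$.

*Step 5: The risks.* Let $w_S$ and $\beta_S$ be as in Lemma B.2. As $t^*\to0$, uniformly over the finitely many solutions $S$, $w_S$ tends to $1_S/s$ and $\beta_S$ tends to the difference-in-means weights. In particular, $|w_S'\chi|\to|\widehat{1_S}(\chi)|/p$.

Since $p\le1/2$, for small $t^*$ every solution has $\max_{\chi\ne\mathbf 1}|w_S'\chi|\ge\delta/144$. Lemma B.2(b) gives part (b) with $c=(\delta/144)^2$.

For part (a), mix the plans of $S_1,\dots,S_K$ equally. Each $\chi\ne\mathbf 1$ occurs in at most one $\psi_g$, so (8) gives

$$\frac1K\sum_g\frac{|\hat f_g(\chi)|^2}{p^2}\le\frac{9(\delta+\eta)^2}K<\frac1K .$$

Also, $|\beta_{S_g}|^2\to1/(np(1-p))<5/n$. For small $t^*$, Lemma B.2(a) gives $R\le1/K+5/n\le C/N$. ■

### A.4 Proof of Theorem 3.2

The matrix (3) commutes with translations, is skew-symmetric, has zero row sums, and satisfies $\|M\|_{\rm op}\le2/n$. By skew-symmetry,

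$$\mathbf 1'(I+M_{SS})^{-1}\mathbf 1=\mathbf 1'(I+M_{SS}'M_{SS})^{-1}\mathbf 1 .$$

This lies between $|S|/(1+4/n^2)$ and $|S|$, and it equals $|S|$ exactly when $M_{SS}\mathbf 1=0$. For $s=n/3$ we have $(s+1)/(1+4/n^2)>s$. Hence (6) holds if and only if $|S|=n/3$ and $M_{SS}\mathbf 1=0$.

The last condition says that

$$\sum_j2^{-j}\big(1_S(x+z_j)-1_S(x-z_j)\big)=0\quad\text{for each }x\in S .$$

The first nonzero term of such a sum would outweigh all later terms, so every term vanishes. Equivalently, $x,y\in S$ implies $2x-y\in S$. In $\mathbb F_3^d$ this makes $S$ an affine subspace: after translating so that $0\in S$, the set is closed under $y\mapsto-y$ and $(x,y)\mapsto-x-y$.

The solutions of (6) are therefore exactly the affine hyperplanes, which form $(n-1)/2$ orbits. For a hyperplane, $w_S=1_S/s$. Thus $|w_S'\chi|$ equals 1 for the two nontrivial characters that are constant on $S$, and 0 for the other nontrivial characters.

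Lemma B.2(b) gives the lower bound $1/k$. Taking $k=(n-1)/2$ covers every design with finite risk, so $R\ge2/(n-1)$. By Lemma B.2(a), the equal mixture of $k$ pairwise non-parallel hyperplanes has maximum risk $1/k$. ■

### A.5 Proof of Theorem 3.3

For a plan, let $x=1_{S^c}-1_S$ and $y=n\beta/2$. Then $\langle y,\mathbf 1\rangle=0$ and $\langle xy,\mathbf 1\rangle=1$, and the error is

$$2\langle y,u\rangle+2\langle xy,w\rangle+\beta'\epsilon .$$

Taking $x=y=\chi$ with $\chi$ uniform on $\Lambda$ gives a balanced design with the difference in means. Its risk is at most $4/|\Lambda|+4/n$, and $|\Lambda|=\sqrt n-1$.

Now suppose a scheme with one plan has maximum risk at most 1. A translation changes a character only by a sign. Taking $u$ or $w$ to be a multiple of one character shows that

- $|\hat y|\le1/2$ on $\Lambda$;
- $|\hat y|\le1/(2B)$ off $\Lambda$;
- $|\widehat{xy}|\le1/(2B)$ off $\mathbf 1$.

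Let $g=P_\Lambda y$. Since $\|y-x\|=\|xy-\mathbf 1\|$, we obtain

$$\zeta:=\|g-x\|\le\sqrt n/B\le1/(4\sqrt n)\le1/8 .$$

As in Friedgut, Kalai and Naor (2002), I compare $g^2$ with $x^2=\mathbf 1$. Every Fourier coefficient of $g^2-\mathbf 1$ is at most $\|g-x\|\,\|g+x\|\le3\zeta$ in absolute value.

The set $\Lambda$ is a standard Sidon set: for $a\ne a'$, the values $a+a'$ and $a^3+a'^3$ determine $aa'$, and hence $\{a,a'\}$. So for distinct $\chi,\psi\in\Lambda$, the coefficient of $g^2-\mathbf 1$ at $\chi\psi$ is $2\hat g(\chi)\hat g(\psi)$. All but the largest of the numbers $\hat g(\chi)^2$ are therefore at most $3\zeta/2$. It follows that

$$(7/8)^2\le\|g\|^2\le\frac14+\frac{3\zeta\sqrt n}2\le\frac58,$$

a contradiction. ■

## Appendix B Auxiliary Results

**Lemma B.1.** *Let $H$ be transitive. Let $\kappa=2$ if $H$ is multiplicity-free, and $\kappa=3$ otherwise. There is a random $z\in\mathbb R^n$ such that $G(z)=I$ always and $E|a'z|\ge|a|/\sqrt\kappa$ for all $a\in\mathbb R^n$.*

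*Proof of Lemma B.1.* In the multiplicity-free case, choose an orthonormal basis of each irreducible summand $V_j$, for the Euclidean inner product. Let $z$ have independent uniform signs as its coordinates in the resulting basis. The matrix $G(z)$ is symmetric and commutes with $H$, so it preserves each $V_j$ and is scalar on it. Its trace on $V_j$ is $\dim V_j$, so $G(z)=I$. The inequality is the theorem of Szarek (1976) that $E|\sum_j\pm a_j|\ge|a|/\sqrt2$.

In general I use Haar-random Fourier coefficients, a device from harmonic analysis on compact groups (Figà-Talamanca and Rider, 1966). The real span of $H$ is a matrix algebra closed under transposition. It is isomorphic to a direct sum of full matrix algebras over $\mathbb R$, $\mathbb C$ or the quaternions, with transposition corresponding to the conjugate transpose. Its orthogonal elements form a product of compact orthogonal, unitary and symplectic groups, which contains $H$. Let $O$ be Haar distributed on this product, and let $z$ be $\sqrt n$ times the first column of $O$.

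Any $X$ that commutes with $H$ also commutes with $O$ and has constant diagonal. Hence

$$\operatorname{tr}(XG(z))=z'Xz=nX_{11}=\operatorname{tr}X .$$

Taking $X=G(z)-I$ shows that $G(z)=I$. Since $\pi z$ has the same law as $z$, we also get $Ezz'=EG(z)=I$.

By Hölder's inequality, it now suffices to show that $a'z$ has kurtosis at most 3. This variable is a sum of independent symmetric terms $\operatorname{Re}\operatorname{tr}(AV)$, with $V$ Haar distributed on one factor, of matrix size $d$ say. The kurtosis bound is preserved under such sums, so consider one nonzero term.

By the singular value decomposition and rescaling, the term has the law of $\sum_ic_i\operatorname{Re}V_{ii}$ with real $c_i$ and $\sum_i c_i^2=1$. The variables $\operatorname{Re}V_{ii}$ are exchangeable, and their joint law is invariant under separate sign changes. So the second moment does not depend on $c$, and the fourth moment is affine in $\sum_ic_i^4\in[1/d,1]$. Only the two endpoints need checking.

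At one endpoint, the variable is a coordinate of a uniform point on the unit sphere of some $\mathbb R^m$. Its kurtosis is $3m/(m+2)$.

At the other, it is proportional to the real part of the character $\omega$ of the defining complex representation. Moments of $\omega$ are dimensions of spaces of invariant tensors, and these spaces are spanned by pairings (Weyl, 1939). In the orthogonal and symplectic cases, $\omega$ is real, $E\omega^2=1$ and $E\omega^4\le3$. In the unitary case, $E|\omega|^2=1$, $E|\omega|^4\le2$, and the law of $\omega$ is rotation invariant. Hence $E(\operatorname{Re}\omega)^2=1/2$ and $E(\operatorname{Re}\omega)^4\le3/4$. ■

**Lemma B.2.** *Let $H$ be transitive and consider the class $\mathcal P(s,M,\sigma)$. For each $S$, let $w_S$ equal $(I+M_{SS})^{-1}\mathbf 1/s$ on $S$ and zero elsewhere.*

*(a) If $S$ solves (6), then $S$ and*

$$\beta_S=\mathbf 1/(n-s)-\rho(I+M)w_S-w_S$$

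*form a plan. A scheme $\nu$ supported on such plans has maximum risk at most*

$$\max_{\chi\ne\mathbf 1}E_\nu|w_S'\chi|^2+\sigma^2E_\nu|\beta_S|^2 .$$

*(b) Fix any estimator. A design that gives positive probability to a set violating (6) has infinite maximum risk. A design on $k$ orbits has maximum risk at least*

$$\frac1k\,\min_{S\text{ solves }(6)}\ \max_{\chi\ne\mathbf 1}|w_S'\chi|^2 .$$

*Proof of Lemma B.2.* Let $\theta=(\mu_0,\mu_1,u)$, which ranges over a space of dimension $n+1$. Under assignment $S$, we have $Y=X_S\theta+1_Sv+\epsilon$ for a linear map $X_S$.

Write $\beta=w_1-w_0$, with $w_0$ supported on $S$ and $w_1$ on its complement. For $t\in\mathbb R$, the identity $\beta'X_S\theta=t\,\tau(\theta)$ holds for all $\theta$ exactly when $\mathbf 1'w_0=\mathbf 1'w_1=t$ and $w_1+\rho(I+M)w_0$ is a constant vector. Summing its entries shows that the constant must be $t/(n-s)=t\rho/s$. Restricting to $S$ then gives $w_0=tw_S$. Three facts follow.

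1. For $t=0$ the only solution is $\beta=0$. So $X_S$ is onto.
2. For $t=1$ a solution exists exactly when $\mathbf 1'w_S=1$, which is (6). The solution is then $\beta_S$, and its error is $-w_S'v+\beta_S'\epsilon$.
3. If (6) fails, $\tau$ does not vanish on the kernel of $X_S$.

Equation (6) is invariant under $H$, and $w_{\pi S}=\pi w_S$. By orthogonality of the eigenvalue homomorphisms,

$$\frac1{|H|}\sum_{\pi\in H}(w_S'\pi v)^2=\sum_{\chi\ne\mathbf 1}|\hat v(\chi)|^2\,|w_S'\chi|^2. \tag{13}$$

Since $\|v\|\le1$, this proves (a).

For (b), fix $v$. For each $S$, choose $h_S$ with $X_Sh_S=1_Sv$. If $S$ solves (6), then $\tau(h_S)=-w_S'v$. Otherwise $h_S$ can be chosen with $|\tau(h_S)|$ as large as we like.

Let $r_S^\pm(\theta)$ be the risk conditional on $S$ in the state $(\theta,\pm v)$. Given $S$, the states $(\theta-h_S,v)$ and $(\theta+h_S,-v)$ produce the same distribution of data. Their targets differ by $2\tau(h_S)$, so

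$$r_S^+(\theta-h_S)+r_S^-(\theta+h_S)\ge2\tau(h_S)^2 .$$

Integrate over $\theta$ in the centered ball of radius $L$. All the shifted balls lie in the centered ball of radius $L+h$, where $h=\max_S|h_S|$. Put a uniform prior on this larger ball and on the sign of $v$. The average risk is then at least

$$\Big(\frac L{L+h}\Big)^{n+1}E[\tau(h_S)^2],$$

where the expectation is over the design. Letting $L\to\infty$ proves the first claim. It also shows that a design supported on solutions of (6) has maximum risk at least $\sup_vE(w_S'v)^2$.

In a design on $k$ orbits, the orbit of some $S_0$ has probability at least $1/k$. Fix $\chi\ne\mathbf 1$, let $v_0=\operatorname{Re}\chi/\|\operatorname{Re}\chi\|$, and average over $v=\pi v_0$ for $\pi\in H$. By (13), every set in the orbit of $S_0$ contributes $|w_{S_0}'\chi|^2$. The maximum risk is therefore at least $|w_{S_0}'\chi|^2/k$. ■
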